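# Symmetry Lower Bounds for Filtering-Clustering: Graph Trend Filtering and ℓ∞ Convex Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ho, Lin and Jordan showed that generalized dual gradient ascent (GDGA) converges linearly on filtering-clustering problems that satisfy a global error bound. We ask how much can be gained from adaptive step sizes, momentum, or exact linear solves with the difference operator. We prove lower bounds for *symmetric* methods, which ignore the labels of points and features and whose linear steps commute with the automorphisms of the underlying graph. With the usual initializations, this class contains GDGA with Barzilai–Borwein steps and ADMM with a Cholesky factorization, under any tuning.

For graph trend filtering of fixed even order, with $N$ vertices, maximum degree four and regularization parameter $\lambda$, the optimal worst-case squared error after $T\le cN$ rounds is $\Theta(\lambda^2N/T^2)$. Accelerated GDGA attains it without any linear solve. For uniformly weighted $\ell_\infty$ convex clustering of $N$ points in $\mathbb R^N$, the difference operator has condition number one, yet $\Omega(N)$ rounds can be necessary to reach squared error $c\lambda^2/N$. For the same problem with arbitrarily many points in a unit ball of arbitrary dimension and $\lambda=1/(2N)$, mean squared error $\varepsilon$ requires $\Omega(\varepsilon^{-3/7})$ rounds, while $O(\varepsilon^{-1/2})$ suffice.

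## 1 Introduction

Graph trend filtering [22] and convex clustering [6, 12] both fit data on the vertices of a graph while penalizing differences along its edges. For a graph $(V,E)$ with $N$ vertices and data $x\in\mathbb R^{V\times m}$, the problems studied here have the form

$$\min_{\beta\in\mathbb R^{V\times m}}\ \frac12\|\beta-x\|^2+\lambda\sum_{e\in E}\|(D\beta)_e\|_p, \tag{1}$$

where $D$ is a difference operator determined by the graph.

Ho, Lin and Jordan [11] treat such *filtering-clustering problems* through a global error bound for the dual. For $p\in\{1,\infty\}$ this bound always holds with some constant $\tau$. When $\lambda=1$ and $\tau\ge1$, their Theorem 5.1 gives $O(\tau\|D\|^2\log(1/\varepsilon))$ iterations of GDGA. They call linear convergence optimal by comparison with black-box lower bounds [16]. Their experiments use two devices to counter the ill-conditioning of $D$: Barzilai–Borwein steps in GDGA, and a Cholesky factorization in ADMM. Subsequent work on error bounds and their constants includes [5, 7, 13].

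Standard lower bounds do not say how far these devices can go on (1). The oracle bounds in [16, 17] allow products with a matrix but not linear solves. Those in [23] allow proximal steps, but the adversary chooses the functions. The bounds in [19, 20] use a large diameter or a large condition number. In (1), the loss is the squared distance and $D$ is known. For uniformly weighted convex clustering, the graph has diameter one and $D^\top D$ is a multiple of a projection. We are not aware of an earlier polynomial lower bound for this problem that covers adaptive methods.

Our approach is to place the slowly converging part of the solution in a component that changes sign under a permutation. The data are invariant under this permutation except near a few marked locations. We show that the loss of invariance spreads at bounded speed, even though every row of an iterate may depend on all the data.

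**Our contributions.** All lower bounds concern the symmetric methods of Definition 1.

1. For graph trend filtering of each even order, we give a 4-regular graph on which the squared error after $T\le cN$ rounds can be $\Omega(\lambda^2N/T^2)$. Accelerated GDGA matches this on all graphs of maximum degree four. At order zero, the result also covers convex clustering with 0/1 weights for every $p$. It shows that the factor $\tau$ in [11] cannot be replaced by $\tau^a$ with $a<1/2$.

2. For uniformly weighted $\ell_\infty$ convex clustering of $N$ points in $\mathbb R^N$, suppose each point belongs to at most $\Delta$ near-ties (Definition 3). For $\Delta\ge24$ and $3\le T\le N/(4\Delta)$, the optimal worst-case squared error is $\Theta(\lambda^2N\Delta^2/T^2)$. In particular, $\Omega(N)$ rounds can be necessary for inverse-polynomial accuracy.

3. For the same model with data in the Euclidean unit ball and $\lambda=1/(2N)$, the mean squared error can be $\Omega(T^{-7/3})$. These instances have $\exp(O(T^{2/3}))$ points in dimension $O(T)$. Accelerated GDGA gives $O(T^{-2})$, and we do not close this gap.

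**Sources of the technique.** Symmetry arguments for anonymous computation go back to Angluin [1], and colour refinement was connected to linear programming in [9]. The graph in Section 3 is due to Praeger and Xu [18]. Its confinement property is related to Aharonov–Bohm caging [21]. Section 4 adapts the parity gadgets of Cai, Fürer and Immerman [4], in the ladder form that Fürer [8] used to delay Weisfeiler–Leman refinement. Reusing objects at many levels of such a construction is related to the compression in [10]. Our contribution is to turn these ideas into instances of (1) with explicit solutions and quantitative error estimates.

**Paper organization.** Section 2 defines the problems and the class of methods. Sections 3 and 4 treat trend filtering and convex clustering. Two longer proofs are deferred to Section 5, and Section 6 concludes.

**Notation.** The norm $\|\cdot\|$ is Euclidean for vectors and arrays, and spectral for operators. We write $B$ for the incidence matrix, so that $(B\beta)_{ij}=\beta_i-\beta_j$, and $L=B^\top B$. The solution of (1) is $\beta^*$. The letter $c$ in a bound denotes a positive absolute constant.

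## 2 Background

### 2.1 Filtering-clustering problems

Graph trend filtering of even order $k$ is (1) with $m=1$ and $D=BL^{k/2}$. Convex clustering with 0/1 weights has $D=B$. The weights are *uniform* when the graph is complete, in which case every nonzero singular value of $D$ equals $\sqrt N$.

With $1/p+1/q=1$, the dual problem is

$$\min_\alpha\ \bar f(\alpha):=\tfrac12\|x-\lambda D^\top\alpha\|^2\quad\text{subject to}\quad\|\alpha_e\|_q\le1\ \ (e\in E).$$

Let $\Omega^*$ be its solution set, and put $\beta(\alpha)=x-\lambda D^\top\alpha$. For this loss, GDGA is projected gradient descent on $\bar f$. An array $\beta$ solves (1) if and only if

$$x=\beta+\lambda D^\top\alpha\quad\text{for some }\alpha\text{ with }\alpha_e\in\partial\|\cdot\|_p\big((D\beta)_e\big)\text{ for all }e. \tag{2}$$

Scaling $x$ and $\lambda$ together scales $\beta^*$. We therefore take $\lambda=1$ in all constructions.

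### 2.2 Symmetric methods

A *site* is either a vertex or an *arc*, meaning an ordered pair of adjacent vertices. An *array* assigns a row in $\mathbb R^m$ to each site. Its columns are called *features*. Dual variables are stored on arcs with $\alpha_{ji}=-\alpha_{ij}$.

**Definition 1.** A *symmetric method* starts from the array $x$, extended by zero on arcs, and creates new arrays by two kinds of steps.

- A *local step* takes available arrays $X^1,\dots,X^r$ and sets $Y_\omega=\psi(X^1_\omega,\dots,X^r_\omega)$ at every site $\omega$. One function $\psi$ is used for all vertices and one for all arcs. These functions must commute with simultaneous permutations of the $m$ features and are otherwise arbitrary.
- A *linear step* sets $Y=MX$, where $M$ is any matrix indexed by sites that commutes with the automorphisms of the graph.

A *round* consists of any number of linear steps performed in parallel. Local steps between rounds are free. The output $\beta_T$ after $T$ rounds is the vertex part of any available array. The choices of $\psi$ and $M$ may depend on the entire instance, including its solution.

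Projections, proximal maps of norms, and linear combinations are local steps. Multiplication by $D$, by $D^\top$, or by any function of $D^\top D$ or $DD^\top$ is a linear step. In particular, applying $(I+\rho D^\top D)^{-1}$ exactly costs one round.

Thus the following methods use $O(1)$ rounds per iteration when initialized at zero or from the data: GDGA with any step sizes, its accelerated and restarted versions, primal-dual hybrid gradient, and standard ADMM with any sequence of penalties. Anderson acceleration of these methods is also covered.

The definition excludes random initialization, coordinate sweeps and max-flow subroutines. It also excludes exact solves with matrices reweighted by the data, as in interior-point methods.

### 2.3 The accelerated upper bound

We use the following known estimate; see [3, 6].

**Proposition 2.1.** Apply FISTA to the dual from $\alpha_0$, with step size $1/(\lambda^2\sigma)$ where $\sigma\ge\|D\|^2$. For $t\ge1$,

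$$\|\beta(\alpha_t)-\beta^*\|^2\le\frac{4\lambda^2\sigma\,\operatorname{dist}(\alpha_0,\Omega^*)^2}{(t+1)^2}.$$

*Proof.* By [2, Theorem 4.4], $\bar f(\alpha_t)-\min\bar f$ is at most half the right-hand side. Optimality gives $\bar f(\alpha)-\min\bar f\ge\frac12\|\beta(\alpha)-\beta^*\|^2$ for feasible $\alpha$. ∎

We call this method *accelerated GDGA*. Starting from zero, it computes $\beta(\alpha_t)$ in $t+2$ rounds.

## 3 Lower Bound for Graph Trend Filtering

### 3.1 A graph on which linear solves act locally

Let $\Gamma_n$ have vertices $(t,u,v)$ with $t\in\mathbb Z_n$ and $u,v\in\{\pm1\}$. Its edges are

$$(t,u,v)\to(t+1,v,w),\qquad u,v,w\in\{\pm1\}.$$

The arrow only fixes the orientation of $B$. For $n\ge3$, this graph is 4-regular and has $N=4n$ vertices.

We say that $(t,u,v)$ lies at *level* $t$ and carries the sign $u$ at *position* $t$ and the sign $v$ at position $t+1$. An arc carries three consecutive positions. Flipping all signs at one position is an automorphism. Let $\iota$ flip the signs at every position.

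For $Z\subseteq\mathbb Z_n$, call an array $X$ *even outside $Z$* if $X_{\iota\omega}=X_\omega$ whenever $\omega$ carries no position in $Z$.

**Lemma 3.1.** Local steps preserve evenness outside $Z$. A linear step maps an array that is even outside $Z$ to one that is even outside the radius-two neighborhood of $Z$.

*Proof.* The first statement is immediate. For the second, put $Y=X-\iota X$. Then $Y_{\iota\omega'}=-Y_{\omega'}$, and $Y$ is supported on sites that carry a position in $Z$.

Let $\omega$ carry no position within distance two of $Z$, and let $\omega'$ lie in the support of $Y$. These sites share no position. Flipping the positions of $\omega'$ therefore fixes $\omega$ and sends $\omega'$ to $\iota\omega'$. Hence $M_{\omega,\omega'}=M_{\omega,\iota\omega'}$, and the terms of $(MY)_\omega$ cancel in pairs. Since $MY=MX-\iota MX$, the claim follows. ∎

### 3.2 Matching complexity bounds

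**Theorem 3.2.** Let $k\ge0$ be even, $\lambda>0$, $T\ge1$ and $n\ge8T+12$. There are data on $\Gamma_n$ such that, for trend filtering of order $k$, every symmetric method satisfies

$$\|\beta_T-\beta^*\|^2\ge\frac{2^k\lambda^2N}{16(8T+12)^2}.$$

Conversely, for $T\ge3$ and all data on any graph of maximum degree at most four, accelerated GDGA has squared error at most $8^{k+2}\lambda^2N/(T-1)^2$.

*Proof.* The upper bound follows from Proposition 2.1, because $\|D\|^2\le8^{k+1}$ and $|E|\le2N$.

For the lower bound, put $j=k/2$ and define

$$\zeta(t,u,v)=uv,\qquad\chi(t,u,v)=\frac{u+v}{2}.$$

Summing over the four neighbors gives $L\zeta=4\zeta$ and $L\chi=2\chi$.

Let $K=8T+12$ and $\theta=1/(2K)$. Mark the levels $0,K,\dots,(\lfloor n/K\rfloor-1)K$. Let $d_t\in[0,2K)$ be the number of steps from $t$ back to the most recent mark. Put $\alpha^0=B\zeta/2$. Let $\alpha^1$ equal $-u\theta d_t$ on each edge $(t,u,u)\to(t+1,u,u)$ and zero on all other edges. Then

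$$B^\top\alpha^0=2\zeta,\qquad B^\top\alpha^1=-\theta\chi+\xi,$$

where $\xi$ is supported on the marked levels. Define

$$\beta^*=\zeta+2^j\theta\chi,\qquad x=\beta^*+L^jB^\top(\alpha^0+\alpha^1)=(1+2\cdot4^j)\zeta+L^j\xi.$$

We verify (2), using $D\beta^*=4^jB(\zeta+\theta\chi)$. On an edge where $\zeta$ changes, $\alpha^1=0$ and $\alpha^0$ is the sign of $D\beta^*$. On every other edge, $\chi$ is also constant, so $D\beta^*=0$. There $\alpha^0=0$ and $|\alpha^1|\le1$. Thus $\beta^*$ is the solution.

The array $\zeta$ is even everywhere, and $\xi$ is even outside the set of marks. Apply Lemma 3.1 once for $L^j$ and once for each round. It shows that $\beta_T$ is even outside the radius-$(2T+2)$ neighborhood of the marks.

Each mark affects at most $4T+6=K/2$ levels. At the remaining levels, which number at least $n/2$, the output takes the same value at $(t,1,1)$ and $(t,-1,-1)$. The values of $\beta^*$ at these vertices differ by $2^{j+1}\theta$. Each such level contributes at least $2\cdot4^j\theta^2$ to the squared error, and the total is at least $2^kN/(16K^2)$. ∎

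When $m=1$, all $\ell_p$ norms coincide. The case $k=0$ is therefore also a lower bound for convex clustering with 0/1 weights, including the $\ell_2$ model.

Recall the error bound constant of [11]. It is the least $\tau$ such that $\operatorname{dist}(\alpha,\Omega^*)\le\tau\|\mathcal R(\alpha)\|$ for all feasible $\alpha$, where $\mathcal R(\alpha)=\operatorname{proj}(\alpha-\nabla\bar f(\alpha))-\alpha$.

**Corollary 3.3.** Let $a<1/2$. For $k=0$, $\lambda=1$ and 4-regular graphs, no symmetric method guarantees squared error at most $\varepsilon$ in $O(\tau^a\log(\|x\|^2/\varepsilon))$ rounds.

*Proof.* Take $n=8T+12$ in Theorem 3.2. The error is at least $1/N$ after $(N-48)/32$ rounds, and $\|x\|^2=O(N)$. It remains to show that $\tau=O(N^2)$.

Let $\alpha^*$ be the point of $\Omega^*$ nearest to a feasible $\alpha$, and put $z=\alpha-\alpha^*$. For a box and a totally unimodular system with $N$ equations, the Euclidean Hoffman constant is at most $N$ [7, Lemma 3.5]. Thus $\|z\|\le N\|B^\top z\|$.

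Write $\mathcal R=\mathcal R(\alpha)$. The projection inequality and the optimality of $\alpha^*$ give $\langle BB^\top z+\mathcal R,\,z+\mathcal R\rangle\le0$. Hence

$$\|B^\top z\|^2\le\big(\sqrt8\,\|B^\top z\|+\|z\|\big)\|\mathcal R\|,$$

which yields $\tau\le N(N+\sqrt8)$. ∎

Restarted acceleration attains the square-root dependence [15], so the exponent $1/2$ is the limit.

## 4 Lower Bounds for Convex Clustering

In this section the graph is complete and $p=\infty$. The graph now has no structure to exploit, so the entire obstruction must be built into the data.

### 4.1 Problem structure

A *chain* is a sequence $e_0,\dots,e_n$ of distinct two-element sets, called *links*, in which consecutive links intersect. Their elements are called *types*. For $1\le t\le n$, write

$$e_{t-1}=\{a_t^-,a_t\},\qquad e_t=\{a_t,a_t^+\}.$$

The types $a_t^-,a_t,a_t^+$ are distinct. We allow $a_t=a_{t+1}$.

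There are $N_a$ points of type $a$. Each such point $i$ carries one sign $s_t(i)\in\{\pm1\}$ for every link $e_t$ containing $a$. All sign patterns occur equally often, so a point is specified by its type, its signs and a copy number.

Fix $R>0$. We define an array $\beta^0$ with three kinds of features.

1. *Level features.* For $1\le t\le n$, there are four features $(t,v,v')$ with $v,v'\in\{\pm1\}$. The sign $v$ is attached to link $t-1$, and $v'$ is attached to link $t$. Set
$$\beta^0_{i,(t,v,v')}=\begin{cases}R&\text{if $i$ has type $a_t$ and }s_{t-1}(i)v=s_t(i)v',\\-2R&\text{if $i$ has type $a_t^-$ and }s_{t-1}(i)=v,\\-2R&\text{if $i$ has type $a_t^+$ and }s_t(i)=v',\\0&\text{otherwise.}\end{cases}$$

2. *Tags.* For each link $t$ and each $a\in e_t$, there are two features $(t,a,z)$, with $z\in\{\pm1\}$ attached to link $t$. The entry is $2R$ if $i$ has type $a$ and $s_t(i)=z$, and zero otherwise.

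3. *Plain features.* These are optional and carry no signs. Their entries depend only on the type, and differ by at most $2R$ between linked types.

Define $\chi_t$ on points of type $a_t$ and features of level $t$ by

$$\chi_t\big(i,(t,v,v')\big)=\tfrac12\big(s_{t-1}(i)v+s_t(i)v'\big),$$

and set it to zero elsewhere. It equals $\pm1$ exactly on the level-$t$ entries where $\beta^0=R$. These arrays have disjoint supports, and $\|\chi_t\|^2=2N_{a_t}$.

Let $\alpha^0_{ij}$ be the average of the signed unit vectors $\operatorname{sign}(\beta^0_{ic}-\beta^0_{jc})\mathbf e_c$ over the features $c$ that maximize $|\beta^0_{ic}-\beta^0_{jc}|$. It is zero if the rows agree. Finally, put

$$P=\min_t\prod_{a\in e_t}N_a,\qquad W=\sum_{t=1}^nN_{a_t},\qquad\delta=\frac P{4W},$$

and take the data

$$x=\beta^0+B^\top\alpha^0+\frac{P}{4N_{a_1}}\chi_1. \tag{3}$$

We also allow extra types that lie in no link, and several chains on disjoint sets of types, each with its own level features and tags. In that case (3) has one last term for each chain, and sums over levels below run over all chains.

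**Lemma 4.1.** If $R>\delta$, the solution for the data (3) is $\beta^*=\beta^0+\delta\sum_t\chi_t$.

*Proof.* We construct a dual variable $\alpha^*$ satisfying (2).

First consider points $i,j$ whose types do not form a link. If their rows receive the same perturbation, their difference is unchanged. Otherwise they differ by $2R$ at some tag. At a feature where either row is perturbed, both entries lie in $[0,R+\delta]$, before and after the perturbation. Such a feature never maximizes the difference. In both cases we may take $\alpha^*_{ij}=\alpha^0_{ij}$.

Now let their types form $e_t$. A difference exceeds $2R$ only where one entry is $R\pm\delta$ and the other is $-2R$. For $t\in\{0,n\}$ there is exactly one such feature, and we again take $\alpha^*_{ij}=\alpha^0_{ij}$.

For $1\le t<n$ there is exactly one such feature at level $t$ and one at level $t+1$. At both, the absolute difference is

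$$3R+\delta s_t(i)s_t(j).$$

For any $\phi_t\in[0,\frac12]$, we obtain a subgradient by giving the corresponding signed unit vectors the weights

$$\tfrac12+\phi_ts_t(i)s_t(j)\quad\text{and}\quad\tfrac12-\phi_ts_t(i)s_t(j).$$

We compute the contribution of this link to $B^\top(\alpha^*-\alpha^0)$ at a feature $c=(t,v,v')$. A point $i$ of type $a_t$ with $\beta^0_{ic}=R$ has $N_{a_t^+}/2$ partners, each contributing $\phi_t\chi_t(i,c)$. A point of type $a_t^+$ with entry $-2R$ receives the sum of $-\phi_ts_t(i)v'$ over all $i$ of type $a_t$ with $s_{t-1}(i)s_t(i)=vv'$. This sum is zero.

The calculation at level $t+1$ is the same with the opposite sign. The total contribution of the link is therefore

$$J_t\Big(\frac{\chi_t}{N_{a_t}}-\frac{\chi_{t+1}}{N_{a_{t+1}}}\Big),\qquad J_t=\frac{\phi_t}{2}\prod_{a\in e_t}N_a.$$

Choose $J_t=\delta\sum_{t'>t}N_{a_{t'}}$. This is admissible because $J_t\le\delta W=P/4$. Summing over the links gives

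$$B^\top(\alpha^*-\alpha^0)=-\delta\sum_t\chi_t+\frac{\delta W}{N_{a_1}}\chi_1.$$

Hence $\beta^*+B^\top\alpha^*=x$. ∎

Thus a perturbation of the data at level one spreads uniformly over all levels of the solution. We next show that the iterates cannot follow it quickly.

### 4.2 Propagation of asymmetry

We use commuting permutations of the points and features, each obtained by flipping signs. Whenever $s_t$ is flipped on type $a$, the two tags $(t,a,\pm1)$ are exchanged as well.

Let $g_t$ flip every sign attached to link $t$, on points and on features. Let $G$ be the group generated by the $g_t$. It preserves $\beta^0$ and every $\chi_t$.

For $1\le t\le n$, let $f_t$ flip $s_t$ on type $a_t$. If $t<n$ and $a_{t+1}\ne a_t$, let it also flip $v$ at level $t+1$; in this case $a_t=a^-_{t+1}$. Among the sign products used to define $\beta^0$, the map $f_t$ negates only

- $s_t(i)v'$ for type $a_t$ at level $t$, and
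- $s_t(i)v$ for type $a_{t+1}$ at level $t+1$, if $t<n$.

For $1\le\ell\le n$ and $b\in e_\ell$, define

$$h_{\ell,b}=\begin{cases}f_\ell f_{\ell+1}\cdots f_n&\text{if }b=a_\ell,\\ f_\ell f_{\ell+1}\cdots f_n\circ(\text{flip of $v'$ at level }\ell)&\text{if }b=a_\ell^+.\end{cases}$$

At each level $t>\ell$, both products on type $a_t$ are negated. At level $\ell$, the only negated product is $s_\ell(i)v'$ on type $b$. Consequently,

$$h_{\ell,b}\text{ preserves }\beta^0\text{ outside the rows of type }b,\quad\text{and}\quad h_{\ell,b}\chi_t=-\chi_t\ \text{ for }t>\ell. \tag{4}$$

**Definition 2.** For an integer $r\ge0$, an array $X$ has *reach at most $r$* if it is $G$-invariant and the following holds. For every $h=h_{\ell,b}$ with $\ell>r$, every site $\omega$ containing no point of type $b$, and every feature $c$, we have $X_{h\omega,hc}=X_{\omega,c}$.

**Lemma 4.2.** Local steps and multiplication by $B$ do not increase the reach. Any linear step increases it by at most two.

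The proof is in Section 5.1.

**Proposition 4.3.** For the data (3) with $R>\delta$, every symmetric method satisfies

$$\|\beta_T-\beta^*\|^2\ge\frac{P^2}{8W^2}\sum_{t=2T+4}^nN_{a_t}.$$

With several chains, their contributions add.

*Proof.* By (4), $\beta^0$ has reach zero. The array $\alpha^0$ is a local function of $B\beta^0$, so $B^\top\alpha^0$ has reach at most two. The array $\chi_1$ involves only links $0$ and $1$, so its reach is at most one. Thus $x$ has reach at most two, and $\beta_T$ has reach at most $2T+2$.

Let $t\ge2T+4$ and $h=h_{t-1,a_t^-}$. On the rows of type $a_t$, this permutation preserves $\beta_T-\beta^0$ and negates $\chi_t$. Hence $\langle\beta_T-\beta^0,\chi_t\rangle=0$. Lemma 4.1 and orthogonality bound the squared error below by $\delta^2\sum_{t\ge2T+4}\|\chi_t\|^2$. ∎

### 4.3 Matching bounds in terms of near-ties

**Definition 3.** A pair of points $i,j$ is a *near-tie* if the two largest numbers among $|x_{ic}-x_{jc}|$, $1\le c\le m$, differ by less than $16\lambda N$.

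For every other pair, the optimal dual variable can be read directly from the data (Section 5.2).

**Theorem 4.4.** Let $\lambda>0$, $\Delta\ge24$ and $3\le T\le N/(4\Delta)$. Consider uniformly weighted $\ell_\infty$ convex clustering of $N$ points in $\mathbb R^N$, with each point in at most $\Delta$ near-ties.

(a) There is such a data set on which every symmetric method satisfies

$$\|\beta_T-\beta^*\|^2\ge\frac{\lambda^2N\Delta^2}{1152\,(4T+8)^2}.$$

(b) On every such data set, one GDGA step from zero followed by accelerated GDGA, both with step size $1/(2\lambda^2\Delta)$, gives

$$\|\beta_T-\beta^*\|^2\le\frac{16\lambda^2N\Delta^2}{(T-1)^2}.$$

*Proof.* Part (b) is proved in Section 5.2. For (a), put $n=4T+6$ and $\nu=8\lfloor\Delta/24\rfloor$, so that $\Delta/6\le\nu\le\Delta/3$.

Use the chain $e_t=\{t,t+1\}$, $0\le t\le n$, with $\nu$ points of each type. It has $(n+2)\nu\le4T\Delta\le N$ points. Take $\lfloor N/((n+2)\nu)\rfloor$ copies, and give each remaining point its own unlinked type.

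Each copy uses $8n+4<(n+2)\nu$ features, so there is room for a plain feature. Number all types consecutively, chain by chain, and let this feature equal $2R$ times the type number. Add zero features until $m=N$, and take $R=10N>\delta$.

Suppose two type numbers differ by at least two. In $\beta^*$, the corresponding points differ by at least $4R$ at the plain feature and by at most $2R$ elsewhere. By (2), every entry of $x-\beta^*$ has magnitude at most $N$. The gap in $x$ is therefore at least $2R-4N=16N$. So each point belongs to at most $3\nu\le\Delta$ near-ties.

For each copy, $P=\nu^2$ and $W=n\nu$. Proposition 4.3 gives a contribution of $\nu^3/(16n)$. There are at least $N/(2(n+2)\nu)$ copies, and (a) follows. ∎

Taking $\Delta=24$ and $T=\lfloor N/96\rfloor$ leaves squared error at least $c\lambda^2/N$. The entries of these data are $O(\lambda N^2)$. Thus any guarantee of the form $\|\beta_T-\beta^*\|^2\le N^{O(1)}\|x\|^2\rho^T$ for a symmetric method requires $1-\rho=O((\log N)/N)$, although both the loss and $D$ have condition number one.

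### 4.4 A dimension-free lower bound

The preceding chain uses only a small fraction of the pairs of points. We now let a constant fraction of all pairs carry the dual flow.

**Theorem 4.5.** Let $T\ge1$ and $K=\lceil(4T+8)^{1/3}\rceil$. There are $N=2K^22^{K^2}$ points in the Euclidean unit ball of $\mathbb R^m$, with $m\le8K^3$, that have the following property. For uniformly weighted $\ell_\infty$ convex clustering with $\lambda=1/(2N)$, every symmetric method satisfies

$$\frac1N\|\beta_T-\beta^*\|^2\ge\frac1{2048K^7}\ge cT^{-7/3}.$$

For any data set with $\lambda=1/(2N)$ and any $T\ge3$, accelerated GDGA has mean squared error at most $1/(2(T-1)^2)$.

*Proof.* The upper bound follows from Proposition 2.1, with $\sigma=N$ and $\|\alpha^*\|^2\le N^2/2$.

For the lower bound, put $\nu=2^{K^2}$. Use $K$ large types with $K\nu$ points each and $K^2$ small types with $\nu$ points each. The links are all $K^3$ pairs consisting of a small and a large type. Order them by letting the first small type visit the large types in increasing order, the second visit them in decreasing order, and so on. Consecutive links intersect, so this is a chain with $n=K^3-1$. Each type carries at most $K^2$ signs, so its sign patterns can be equally frequent. We use no plain features.

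The type $a_t$ is small at $K^2(K-1)$ levels and large at the remaining $K^2-1$ levels. Therefore

$$P=K\nu^2,\qquad n\nu\le W\le2K^3\nu.$$

At least $K^3/2$ levels satisfy $t\ge2T+4$. With $\lambda=1$ and $R=2\delta$, Proposition 4.3 gives

$$\|\beta_T-\beta^*\|^2\ge\frac{K^2\nu^4}{32K^6\nu^2}\cdot\frac{K^3\nu}{2}=\frac{N^3}{512K^7}.$$

Each row of $\beta^*$ has at most $5K^2$ nonzero entries, each of magnitude at most $4\delta\le2\nu/K^2$. Its norm is at most $N$, so (2) gives $\|x_i\|\le2N$. Dividing $x$ and $\lambda$ by $2N$ completes the proof. ∎

**Remark 4.6.** The choice of norm matters. For $p=1$ and uniform weights, $\beta^*_{ic}$ depends only on $x_{ic}$ and the multiset of entries in column $c$. A symmetric method can obtain this multiset in one round, by summing indicator arrays, and then output $\beta^*$ in a local step. This is not an efficient algorithm, but it shows how permissive Definition 1 is. It also separates the two polyhedral cases, which [11, Theorem 3.8] treats together.

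## 5 Proofs

### 5.1 Proof of Lemma 4.2

A local step preserves every identity in Definition 2, since it applies the same feature-equivariant function at $\omega$ and $h\omega$. Reversing arcs, and copying a vertex row to its incident arcs, also preserve these identities. This covers multiplication by $B$.

Suppose $M$ commutes with all permutations of the points. Then $M_{\omega,\omega'}$ depends only on which endpoints of the two sites coincide; compare [14]. By inclusion–exclusion, $(MX)_\omega$ is a linear combination of

1. rows $X_{\omega'}$ whose endpoints are among those of $\omega$;
2. the sum of all vertex rows and the sum of all arc rows;
3. the sums $\sum_{j\ne i}X_{ij}$ and $\sum_{j\ne i}X_{ji}$, for endpoints $i$ of $\omega$.

The coefficients depend only on whether $\omega$ is a vertex or an arc. Terms of the first kind do not increase the reach.

Call a level, a pair of tags, or a single plain feature a *class*. All our permutations preserve types and classes, and $G$ is transitive on each class. A term of the second kind is $G$-invariant and independent of the site. It is therefore constant on each class and has reach zero.

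For the third kind, split the sum according to the type of $j$. It suffices to show that, if $X$ has reach at most $r$, then

$$Y_i=\sum_{j\ne i,\ j\text{ of type }a'}X_{ij}$$

has reach at most $r+2$. The array $Y$ is $G$-invariant. Fix $h=h_{\ell,b}$ with $\ell>r+2$. Consider a *block* of entries formed by the points of one type $a\ne b$ and the features of one class. We must show that $h$ preserves $Y$ on this block.

We use the following observation. Suppose that, for each link, a permutation flips either all or none of that link's signs that occur in the block. Then it agrees on the block with an element of $G$.

*Case 1: the class is a level $t\le\ell$, a pair of tags of a link $t<\ell$, a plain feature, or part of another chain.*

The map $h$ leaves links before $\ell$, and links of other chains, untouched. A link after $\ell$ contributes at most one sign to the block, namely that of the point. The same holds for link $\ell$, unless the class is level $\ell$ and $a\in e_\ell$.

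In that remaining situation, $a$ is the member of $e_\ell$ other than $b$. If $b=a_\ell$, then $h$ flips neither $s_\ell$ on type $a$ nor $v'$. If $b=a_\ell^+$, it flips both. By the observation, $h$ agrees on the block with an element of $G$ and so preserves $Y$.

*Case 2: the class is a level $t>\ell$ or a pair of tags of a link $t\ge\ell$.*

The set $e_{\ell-2}\cup e_{\ell-1}$ contains three types. Choose $\ell'\in\{\ell-2,\ell-1\}$ and $b'\in e_{\ell'}$ with $b'\notin\{a,a'\}$, and put $h'=h_{\ell',b'}$. Since $\ell'>r$, this map preserves $X$ on all arcs from type $a$ to type $a'$. It therefore preserves $Y$ on the block.

The maps $h$ and $h'$ differ by $f_{\ell'}\cdots f_{\ell-1}$ and possibly by flips of $v'$ at levels $\ell'$ and $\ell$. On the block, this difference changes only point signs attached to links before $\ell$. The features in the block carry no signs of those links. By the observation, the difference agrees on the block with an element of $G$. Hence $h$ also preserves $Y$ there. ∎

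### 5.2 Proof of Theorem 4.4(b)

Take $\lambda=1$ and $\eta=1/(2\Delta)$, so that $\eta N\ge1/2$. FISTA's extrapolation coefficients lie in $[0,1)$. Every point $\gamma$ at which it evaluates a gradient therefore has $\|\gamma_{ij}\|_1\le3$, and so $\|(BB^\top\gamma)_{ij}\|_1\le6N$.

On the pair $i,j$, the method projects

$$z=\eta(x_i-x_j)+\gamma_{ij}-\eta(BB^\top\gamma)_{ij}$$

onto the $\ell_1$ ball. Suppose the pair is not a near-tie, and let $c$ be the dominant feature of $x_i-x_j$. Then $z_c$ has the sign of $x_{ic}-x_{jc}$. Its magnitude exceeds that of every other entry by at least

$$16\eta N-6\eta N-3\ge2.$$

The projection is therefore $\operatorname{sign}(x_{ic}-x_{jc})\mathbf e_c$, whatever $\gamma$ is.

After the first step, the method is thus FISTA for the dual problem with all these variables fixed. A minimizer of the restricted problem is a fixed point of the full projected gradient map, so it lies in $\Omega^*$.

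The near-tie graph has maximum degree at most $\Delta$. Its incidence matrix has squared norm at most $2\Delta$, and the restricted feasible set has squared diameter at most $4\cdot N\Delta/2$. The first step needs no round beyond the computation of $Bx$. Proposition 2.1 with $t=T-2$ gives the stated bound. ∎

## 6 Discussion

For even-order trend filtering on graphs of maximum degree four, accelerated GDGA is optimal among symmetric methods for up to $cN$ rounds, within a factor depending only on the order. Adaptive tuning and factorization of the difference operator do not improve its worst-case rate in this range. For uniformly weighted $\ell_\infty$ convex clustering, polynomially many rounds can be necessary even though that operator is perfectly conditioned.

The hard instances have exact symmetries, and the results do not describe typical data or methods that deliberately break symmetry. They do not cover odd-order trend filtering or uniformly weighted $\ell_2$ convex clustering. The exact dimension-free exponent for $\ell_\infty$ clustering, which lies between $3/7$ and $1/2$, remains open.
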